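\documentclass[conference,letterpaper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\bx}{\boldsymbol{x}}

\begin{document}

\title{A Short Proof of the Speed Bound for Window Decoding of Spatially Coupled LDPC Ensembles on the Erasure Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Peng, Chang, Wang and Yan bounded the speed $v=1/T$ of window decoding, with $T$ iterations per window, for spatially coupled low-density parity-check (LDPC) ensembles on the binary erasure channel. Their bound contains a constant $\alpha\in[1,2]$ from a Taylor estimate whose proof had been sketched only for large coupling width. We derive the bound from the trapezoid rule and the Cauchy--Schwarz inequality. Under their assumption that the erasure profile advances one position per window, it holds with $\alpha=1+1/T$ for all degree distributions, coupling widths and window sizes. For steady waves with small residual erasure probability, $T>1$ and three uncoupled fixed points, we also prove a corrected form of their second bound, with $\alpha=1$.
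\end{abstract}

\section{Introduction}
Spatial coupling, which originates in the convolutional LDPC codes of \cite{FZ}, raises the belief propagation (BP) threshold of an LDPC ensemble toward its maximum a posteriori threshold \cite{KRU11}. Potential functions explain this effect \cite{YJNP,KRU12}. Between the two thresholds, decoding advances along the chain as a wave, and the speed of the wave determines the number of iterations.

For full BP on the binary erasure channel (BEC), Kudekar, Richardson and Urbanke \cite{KRU12} constructed such waves, and El-Khatib and Macris \cite{EM} studied their velocity in a continuum limit. Aref, Schmalen and ten Brink \cite{AST} bounded the speed by $\alpha$ times a potential difference, divided by a weighted sum of squared increments of the profile. The constant $\alpha$ compares the decrease of the potential in one iteration with its linear approximation. They sketched a proof that $\alpha=2$ is admissible for sufficiently large coupling width, by estimating all third derivatives of the coupled potential \cite[Lemma~3]{AST}. Their simulations suggested $\alpha=1$.

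Window decoding (WD) \cite{ISUW} updates only $W$ consecutive positions and moves on after $T$ iterations. Peng, Chang, Wang and Yan \cite[Theorem~1]{PCWY} carried the bound of \cite{AST} over to WD. For the one-iteration estimate, which is the difficult step, they refer to \cite{AST}. They also state a second bound in terms of the uncoupled potential \cite[Theorem~2]{PCWY}. We know of no other proof of either bound.

In this paper we prove their main bound, \cite[Theorem~1]{PCWY}, with no Taylor expansion and no condition on the coupling width. The trapezoid rule bounds the decrease of the potential over one window from below by a sum of $T+1$ squares per position, and Cauchy--Schwarz finishes the proof. This gives $\alpha=1+1/T$ whenever the profile advances one position per window. The whole argument is in Appendix~\ref{appA}. With an additional argument for steady waves, we obtain the second bound after two corrections, which are described below Corollary~\ref{cor}.

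Several ingredients come from earlier work. The potential, and the exchange of sums behind its gradient, are from \cite{YJNP}. Freezing a monotone weight and applying Cauchy--Schwarz over time is from \cite[Appendix~B]{AST}. For uncoupled ensembles, Sason and Wiechman \cite{SW} bounded the number of iterations by using convexity to fit triangles between the EXIT curves and then applying Cauchy--Schwarz. Descent by convexity also underlies the concave--convex procedure \cite{YR} and \cite[Lemma~4]{KRU12}. What we add is the trapezoid estimate for the coupled system, which links two consecutive iterations, and the resulting sum of squares.

\section{Preliminaries}
\subsection{LDPC Ensemble}
Let $L$ and $R$ be the variable and check degree distributions from the node perspective. They are polynomials with nonnegative coefficients, equal to $0$ at $0$ and to $1$ at $1$. Put
\[
\lambda=\frac{L'}{L'(1)},\qquad \rho=\frac{R'}{R'(1)},\qquad g(x)=1-\rho(1-x).
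\]
On a BEC with erasure probability $\epsilon\in[0,1]$, density evolution (DE) iterates $x\mapsto\epsilon\lambda(g(x))$. Both $\lambda$ and $g$ are nondecreasing maps of $[0,1]$ into itself. Moreover, $\lambda$ is convex and $g'(x)=\rho'(1-x)$ is nonincreasing.

\subsection{Spatially Coupled LDPC Ensemble}
In the ensemble SC-LDPC$(L,R,N,w)$, variable nodes occupy the positions $[N]=\{1,\dots,N\}$. The edges from position $i$ are spread uniformly over the check positions $i,\dots,i+w-1$ \cite{KRU11}. Let $\epsilon_i=\epsilon$ for $i\in[N]$ and $\epsilon_i=0$ otherwise. For $\bx\in[0,1]^{\mathbb Z}$, one iteration of full BP is the order-preserving map $F$ given by
\begin{align*}
Y_i(\bx)&=\frac1w\sum_{j=0}^{w-1}g(x_{i+j}),\\
F_z(\bx)&=\frac1w\sum_{k=0}^{w-1}\epsilon_{z-k}\,\lambda\bigl(Y_{z-k}(\bx)\bigr).
\end{align*}

\subsection{Window Decoding}
For $c\in[N-W+1]$, the $c$th window is $I_c=\{c,\dots,c+W-1\}$. DE starts from $x_z^{(1,0)}=1$ for $z\in[N+w-1]$ and $x_z^{(1,0)}=0$ elsewhere. For $0\le t<T$,
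\[
x_z^{(c,t+1)}=
\begin{cases}
F_z(\bx^{(c,t)}),& z\in I_c,\\
x_z^{(c,t)},& z\notin I_c,
\end{cases}
\]
and then $\bx^{(c+1,0)}=\bx^{(c,T)}$.

\subsection{Potential Function}
We suppress $\epsilon$ from the notation. The uncoupled potential and the potential of the $c$th window are
\begin{align*}
U(x)&=\int_0^x s\,g'(s)\,ds-\epsilon\int_0^{g(x)}\lambda,\\
U_c(\bx)&=\sum_{i=c-w+1}^{c+W-1}\Bigl(\int_0^{x_i}\!s\,g'(s)\,ds-\epsilon_i\int_0^{Y_i(\bx)}\!\lambda\Bigr).
\end{align*}
These are the potentials of \cite{PCWY}, since $\int_0^y\lambda=L(y)/L'(1)$ and
\[
\int_0^x s\,g'(s)\,ds=\frac{1-R(1-x)}{R'(1)}-x\rho(1-x).
\]
The closed form in \cite{PCWY} has $\epsilon$ in place of $\epsilon_i$. The two agree for $c\ge w$, and for $c<w$ the defining gradient identity \cite[Eq.~(6)]{PCWY} requires $\epsilon_i$.

The constant $\alpha\in[1,2]$ enters the proof in \cite{PCWY} through the inequality
\begin{multline}\label{onestep}
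\alpha\bigl(U_c(\bx^{(c,t)})-U_c(\bx^{(c,t+1)})\bigr)\\
\ge\sum_{z\in I_c}g'(x_z^{(c,t)})\bigl(x_z^{(c,t)}-x_z^{(c,t+1)}\bigr)^2
\end{multline}
for $0\le t<T$. We do not assume it.

\section{Bounds on the Convergence Speed}
\subsection{Information Propagation Under WD}
The standing assumption of \cite{PCWY} is that, from some window on, the profile is nondecreasing in $z$ and $x_{z+1}^{(c+1,t)}=x_z^{(c,t)}$. Its speed is then $v=1/T$. For the main bound we need only the following consequence, in a single window:
\begin{equation}\label{shift}
x_z^{(c+1,0)}=x_{z-1}^{(c,0)}\qquad(z\in I_c).
\end{equation}

For the second bound we use translation invariance in full, away from the ends of the chain. All positions then have the same history, so we can write $x_z^{(c,t)}=u_{(c+W-1-z)T+t}$. For any sequence $(e_n)$, let $\bar e_n=\frac1w\sum_{k=0}^{w-1}e_{n+kT}$. Put
\[
y_n=\frac1w\sum_{j=0}^{w-1}g(u_{n-jT}),\qquad a_n=\epsilon\lambda(y_n).
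\]
In these variables DE reads
\begin{equation}\label{wave}
\begin{gathered}
u_n=1\quad(n\le0),\qquad u_n=\delta\quad(n\ge WT),\\
u_{n+1}=\bar a_n\quad(0\le n<WT).
\end{gathered}
\end{equation}
We call a nonincreasing solution of \eqref{wave} in $[0,1]$ a \emph{steady wave} with \emph{residual} $\delta$. Thus $\delta$ is the erasure probability left behind by the window. Steady waves exist by Brouwer's theorem, applied to the nonincreasing vectors $(u_1,\dots,u_{WT})$ in $[0,1]^{WT}$. As in \cite{PCWY}, it is an assumption that the decoder has reached one.

\subsection{Bounds on the Speed Under WD}
Define
\begin{align*}
\Delta_c&=U_c(\bx^{(c,0)})-U_c(\bx^{(c+1,0)}),\\
S_c&=\sum_{z\in I_c}\rho'(1-x_z^{(c,0)})\bigl(x_z^{(c,0)}-x_z^{(c+1,0)}\bigr)^2.
\end{align*}

\begin{theorem}\label{th1}
For every ensemble SC-LDPC$(L,R,N,w)$, all $\epsilon\in[0,1]$ and $W,T\ge1$, and every window $c$,
\begin{equation}\label{main}
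S_c\le(T+1)\,\Delta_c .
\end{equation}
If \eqref{shift} holds and $S_c>0$, then
\begin{equation}\label{A1}
v\le\frac{\alpha\bigl(U_c(\bx^{(c,0)})-U_c(\bx^{(c+1,0)})\bigr)}
{\sum_{z\in I_c}\rho'(1-x_z^{(c,0)})\bigl(x_z^{(c,0)}-x_{z-1}^{(c,0)}\bigr)^2}
\end{equation}
for every $\alpha\ge1+1/T$, and also for any smaller $\alpha$ that satisfies \eqref{onestep}.
\end{theorem}

See Appendix~\ref{appA} for the proof. Inequality \eqref{A1} is \cite[Theorem~1]{PCWY}, and $S_c>0$ says only that the quotient is defined. In the range $T>1$ considered there, our constant is at most $3/2$. By \eqref{main}, the lower bound on $T$ obtained by simply setting $\alpha=1$ can exceed $T$ by at most one iteration.

The next bound depends on the wave only through $T$, $w$, $W$ and the residual.

\begin{theorem}\label{th2}
Consider a steady wave with residual $\delta$, and let $M=\min\{wT+4,\,WT+1\}$. Then $U(1)\ge U(\delta)$, and for every $b\in[\delta,1]$,
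\begin{equation}\label{barrier}
2\bigl(U(b)-U(\delta)-\delta\bigr)\le M\bigl(U(1)-U(\delta)\bigr).
\end{equation}
\end{theorem}

To compare this with \cite[Theorem~2]{PCWY}, suppose that uncoupled DE has three fixed points $0<x_b<x_d$, with $U'\ge0$ on $[0,x_b]$ and $U'\le0$ on $[x_b,x_d]$. Let $x_a\in(0,x_b)$ and $x_{c_0}\in(x_b,x_d)$ be zeros of $U''$. Set $D=\max_{[0,x_d]}|U''|$ and
\begin{gather*}
V=2U(x_b)-U(x_d),\quad E=\frac{U'(x_a)^2+U'(x_{c_0})^2}{D},\\
B=V+\frac EW-\frac{Dx_d}{w}.
\end{gather*}

\begin{corollary}\label{cor}
In this setting, let $T>1$. Every steady wave with $\delta\le x_b$ and $6\delta<B$ satisfies
\[
v\le\frac{w\bigl(U(1)-U(\delta)\bigr)}{B-6\delta}\le\frac{w\,U(1)}{B-6\delta}.
\]
\end{corollary}

The proofs are in Appendices~\ref{appB} and~\ref{appC}. The corollary has $\alpha=1$, but it differs from the printed statement in two ways.

First, \cite{PCWY} assumes $x_{c-1}^{(c,0)}=0$, that is, $\delta=0$. In the present setting this never happens, because $x_z>0$ implies $F_z(\bx)\ge\frac\epsilon w\lambda(g(x_z)/w)>0$ for $z\in[N]$. The printed statement therefore holds only vacuously, and we keep $\delta$ as a parameter.

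Second, the printed denominator has $WE$ in place of $E/W$. The derivation in \cite{PCWY} produces terms $\frac{W}{2D}(U'/W)^2$, which add up to $E/W$. We do not claim the version with $WE$ for $\delta>0$.

\section{Examples}
The simulations in \cite{PCWY} use $\alpha=1$. This value is not valid in the generality of Theorem~\ref{th1}. Take $L=R=x^2$, $w=1$ and $0<\epsilon<1$. Each update multiplies $x_z$ by $\epsilon$, and $U(x)=(1-\epsilon)x^2/2$. For $c>W$ condition \eqref{shift} holds, and
\[
\frac{S_c}{\Delta_c}=\frac{2(1+\epsilon+\dots+\epsilon^{T-1})}{1+\epsilon^T}.
\]
At $\epsilon=1$ the right side has value $T$ and derivative $-T/2$. So for every $T$, inequality \eqref{A1} fails with $\alpha=1$ when $\epsilon$ is slightly below $1$. The example is uncoupled and has rate zero, so it does not bear on the suggestion of \cite{AST} for coupled chains under full BP.

Our proof does give $\alpha=1$ in some cases of interest. Suppose that all check degrees are at least $3$, so that $\rho(0)=\rho'(0)=0$. The position $z=c+W-1$ starts at $1$ and contributes nothing to $S_c$. Its first update is at most $\epsilon$, so its term in \eqref{drop} below, at $t=0$, is at least
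\[
P=\int_\epsilon^1(s-\epsilon)g'(s)\,ds=\frac{R(1-\epsilon)}{R'(1)}.
\]
Keeping this term improves \eqref{main} to $S_c\le(T+1)(\Delta_c-P)$. Hence $\alpha=1$ is valid whenever $\Delta_c\le(T+1)P$.

For a steady wave away from the ends of the chain, $\Delta_c$ telescopes to $U(1)-U(\delta)$. Consider the $(3,6)$-regular ensemble at $\epsilon=0.465$, as in \cite[Table~I]{PCWY}. Here $U(1)=0.07/6$ and $3P=3(0.535)^6/6>0.0703/6$. Also $U\ge0$ on $[0,0.08]$, since $\epsilon g(x)^2\le25\epsilon x^2\le x$ there. So for this ensemble and channel, \eqref{A1} holds with $\alpha=1$ for every steady wave with $T>1$ and $\delta\le0.08$.

\section{Conclusion}
On the BEC, the speed bound for a profile that advances one position per window follows from the convexity of $\lambda$ and the concavity of $g$, with $\alpha=1+1/T$ at every coupling width. Our bounds are necessary conditions on $T$. They do not show that DE converges to a steady wave, or that a given $T$ suffices for successful decoding.

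\appendices
\section{Proof of Theorem~\ref{th1}}\label{appA}
Every iterate satisfies $F(\bx)\le\bx$ componentwise. This is clear for the initial vector. If it holds for $\bx$, then the next iterate $\bx'$ satisfies $F(\bx)\le\bx'\le\bx$, so $F(\bx')\le F(\bx)\le\bx'$. In particular, the iterates are nonincreasing in time.

Write $\bx^t=\bx^{(c,t)}$ and $Y_i^t=Y_i(\bx^t)$, and set $\bx^{T+1}=\bx^T$. Then $F_z(\bx^t)\le x_z^{t+1}$ for $z\in I_c$ and $0\le t\le T$.

Fix $t<T$. Since $\lambda$ is convex, the trapezoid rule overestimates its integral. Summing over $c-w+1\le i\le c+W-1$,
\begin{align*}
&\sum_i\epsilon_i\int_{Y_i^{t+1}}^{Y_i^t}\!\lambda
\le\sum_i\epsilon_i\frac{\lambda(Y_i^t)+\lambda(Y_i^{t+1})}2\,(Y_i^t-Y_i^{t+1})\\
&\qquad=\sum_{z\in I_c}\frac{F_z(\bx^t)+F_z(\bx^{t+1})}2\bigl(g(x_z^t)-g(x_z^{t+1})\bigr).
\end{align*}
For the equality, expand $Y_i^t-Y_i^{t+1}$ and collect the terms with $i+j=z$, noting that only positions in $I_c$ change. By the definition of $U_c$, it follows that
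\begin{multline}\label{drop}
U_c(\bx^t)-U_c(\bx^{t+1})\\
\ge\sum_{z\in I_c}\int_{x_z^{t+1}}^{x_z^t}\Bigl(s-\frac{x_z^{t+1}+x_z^{t+2}}2\Bigr)g'(s)\,ds .
\end{multline}
The bracket is nonnegative, so we may replace $g'(s)$ by its lower bound $g'(x_z^0)$.

Now let $p_0\ge\dots\ge p_K=p_{K+1}$ be any numbers. Put $d_t=p_t-p_{t+1}$ for $0\le t\le K$, and $d_{-1}=0$. Since $d_K=0$,
\begin{align}
&\sum_{t=0}^{K-1}\int_{p_{t+1}}^{p_t}\!\Bigl(s-\frac{p_{t+1}+p_{t+2}}2\Bigr)ds
=\sum_{t=0}^{K-1}\frac{d_t^2+d_td_{t+1}}2\notag\\
&\qquad=\sum_{t=0}^{K}\Bigl(\frac{d_{t-1}+d_t}2\Bigr)^2\ge\frac{(p_0-p_K)^2}{K+1},\label{squares}
\end{align}
by Cauchy--Schwarz. Sum \eqref{drop} over $t$ and apply \eqref{squares} with $p_t=x_z^t$ and $K=T$. This gives $\Delta_c\ge S_c/(T+1)$, which is \eqref{main}. Under \eqref{shift} the denominator in \eqref{A1} is $S_c$, so \eqref{A1} holds for $\alpha\ge1+1/T$.

Finally, suppose that a smaller $\alpha$ satisfies \eqref{onestep}. As in \cite{AST}, sum \eqref{onestep} over $t$ and use $g'(x_z^t)\ge g'(x_z^0)$ and $\sum_{t<T}d_t^2\ge(\sum_{t<T}d_t)^2/T$. This gives $\alpha\Delta_c\ge S_c/T$. \hfill$\square$

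\section{Proof of Theorem~\ref{th2}}\label{appB}
Put $\Delta=U(1)-U(\delta)$ and $\Gamma(q,b)=\int_q^b(s-q)g'(s)\,ds$. The sequences $y_n$, $a_n$ and $\bar a_n$ are nonincreasing, and $y_n$ runs from $g(1)$ to $g(\delta)$. For $n\ge WT$ we have $0\le\bar a_n\le\bar a_{WT-1}=\delta$. Hence \eqref{wave} gives
\begin{equation}\label{super}
\bar a_n\le u_{n+1}\ \ (n\in\mathbb Z),\qquad \bar a_n\ge u_{n+1}-\delta\ \ (n\ge0).
\end{equation}
The exchange of sums in Appendix~\ref{appA} now says that, for any sequence $(e_n)$,
\begin{equation}\label{exchange}
\sum_n e_n(y_n-y_{n+1})=\sum_n\bar e_n\bigl(g(u_n)-g(u_{n+1})\bigr).
\end{equation}
Both sums have finitely many nonzero terms.

(1) We first show that, for all $m\in\mathbb Z$ and $K\ge1$,
\begin{equation}\label{gamma}
\Gamma(u_{m+K},u_m)\le\frac{K+1}2\,\Delta .
\end{equation}
Apply the trapezoid rule on each $[y_{n+1},y_n]$, then \eqref{exchange} with $e_n=(a_n+a_{n+1})/2$, and then \eqref{super}. This gives
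\begin{equation}\label{wavedrop}
\Delta\ge\sum_n\int_{u_{n+1}}^{u_n}\Bigl(s-\frac{u_{n+1}+u_{n+2}}2\Bigr)g'(s)\,ds .
\end{equation}
Every term is nonnegative, so $\Delta\ge0$. Next, \eqref{squares} applied to the numbers $\min\{p_t,\theta\}$ states that
\begin{multline*}
\sum_{t=0}^{K-1}\int_{p_{t+1}}^{p_t}\Bigl(s-\frac{p_{t+1}+p_{t+2}}2\Bigr)\gamma(s)\,ds\\
\ge\frac2{K+1}\int_{p_K}^{p_0}(s-p_K)\gamma(s)\,ds
\end{multline*}
for $\gamma=\mathbf 1_{[0,\theta]}$ and $p_t\in[0,1]$. Both sides are linear in $\gamma$, and
\[
g'=g'(1)\mathbf 1_{[0,1]}+\int_0^1\bigl(-g''(\theta)\bigr)\mathbf 1_{[0,\theta]}\,d\theta
\]
has nonnegative coefficients. So the inequality holds for $\gamma=g'$. Take $p_t=u_{m+t}$ for $0\le t\le K$ and $p_{K+1}=p_K$. Since $p_{K+1}\ge u_{m+K+1}$, the left side is at most the sum in \eqref{wavedrop}. This proves \eqref{gamma}.

In particular,
\[
U(b)-U(\delta)\le\int_\delta^1 s\,g'(s)\,ds\le\Gamma(u_{WT},u_0)+\delta,
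\]
so \eqref{barrier} holds with $WT+1$ in place of $M$.

(2) Choose $m\ge0$ with $u_{m+1}\le b\le u_m$, and set
\[
J=m+1+(w-1)T,\quad p=\bar a_{J+T-1},\quad q=u_{J+T}.
\]
Then $y_J\le g(u_{m+1})\le g(b)$ and $p\le a_J$. By \eqref{super}, $q-\delta\le p\le q\le b$.

Let $e_n=a_n-p$ for $n<J$ and $e_n=0$ for $n\ge J$. Clearly $\bar e_n=0$ for $n\ge J$. We claim that
\begin{equation}\label{ebar}
\bar e_n\le\bar a_n-p\le u_{n+1}-p\qquad(n<J).
\end{equation}
Indeed, the terms of $\bar a_n-p$ that are missing from $\bar e_n$, if any, have indices $i,i+T,\dots,i+(r-1)T$ with $J\le i<J+T$ and $r<w$. Since $(a_n)$ is nonincreasing, its mean over these indices is at least $\bar a_i\ge p$. The missing terms therefore have a nonnegative sum, which proves \eqref{ebar}.

Since $\epsilon\lambda-p$ is nonnegative and nondecreasing on $[y_J,g(1)]$, \eqref{exchange} and \eqref{ebar} give
\begin{align*}
\int_{g(b)}^{g(1)}(\epsilon\lambda-p)&\le\sum_n e_n(y_n-y_{n+1})\\
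&\le\int_q^1(s-p)g'(s)\,ds .
\end{align*}
Subtract $\int_b^1(s-p)g'(s)\,ds$ from both sides. On the left $p$ cancels, and we obtain
\[
U(b)-U(1)\le\int_q^b(s-p)g'(s)\,ds\le\Gamma(q,u_m)+\delta .
\]
As $q=u_{m+wT+1}$, \eqref{gamma} gives $\Gamma(q,u_m)\le(wT+2)\Delta/2$. Adding $\Delta$ to both sides yields \eqref{barrier} with $wT+4$ in place of $M$. \hfill$\square$

\section{Proof of Corollary~\ref{cor}}\label{appC}
Apply \eqref{exchange} with $e_n=\min\{a_n,x_d\}$. By \eqref{super}, $\bar e_n\le\min\{u_{n+1},x_d\}$, so
\[
\int_{g(\delta)}^{g(1)}\min\{\epsilon\lambda,x_d\}\le\int_\delta^1\min\{s,x_d\}\,g'(s)\,ds .
\]
Since $\epsilon\lambda(g(x_d))=x_d$, the part of the left integral above $g(x_d)$ equals the part of the right integral above $x_d$. What remains is $U(x_d)\ge U(\delta)$. Also $0\le U(\delta)\le\delta$, because $\delta\le x_b$ and $g\le1$. Theorem~\ref{th2} with $b=x_b$ now gives
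\begin{equation}\label{V}
V\le2U(x_b)-U(\delta)\le M\Delta+3\delta .
\end{equation}

Next, $V=\int_0^{x_d}|U'|$. On $[0,x_d]$ the function $U'$ is $D$-Lipschitz, and it vanishes at $0$, $x_b$ and $x_d$. The region under $|U'|$ thus contains disjoint triangles of areas $U'(x_a)^2/D$ and $U'(x_{c_0})^2/D$. It is also contained in a triangle of area $Dx_d^2/4$. Hence $E\le V\le Dx_d/4$, and
\[
B\le\kappa V,\qquad\text{where }\kappa=1+\frac1W-\frac4w\le2 .
\]
As $B>0$, we have $\kappa>0$. Recall that $T\ge2$. If $w\le2W$, then
\[
\kappa M\le(1-2/w)(wT+4)\le wT .
\]
If $w\ge2W+1$, then $\kappa M\le2(WT+1)\le wT$. In both cases \eqref{V} gives $B\le wT\Delta+6\delta$. Together with $\Delta\le U(1)$, this proves the corollary. \hfill$\square$

\end{document}
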